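# When Is the Maximum Likelihood Set of an $r$-gram Model Empty?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Likelihood Set (MLS) of Jedynak and Khudanpur consists of the models under which the observed counts are at least as likely as any other counts of the same sample size. For single symbols it always contains the empirical distribution. We show that for the $r$-gram counts of a circular text it can be empty, and we find the order at which this first happens for random texts. Let the $n$ letters be independent and uniform on a fixed alphabet of size $k$, and let $t=n/k^r$ be the mean count. There is a sharp threshold at
$$t^*=\frac{k-1}{2k}\,r\log r .$$
With probability tending to one, the MLS is nonempty if $t\ge(1+\varepsilon)t^*$, and empty if $n^{-\eta}\le t\le(1-\varepsilon)t^*$, where $\eta=\eta(k)>0$. It is therefore already empty at orders where every $r$-gram is seen nearly $t$ times. For independent letters with any fixed positive distribution, we locate the first transition to within $O(\log\log n)$ orders. The results follow from two deterministic criteria: a log-Sobolev condition for nonemptiness, and an obstruction built around one repeated word.

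## 1 Introduction

Let $x_1,\dots,x_n$ be a text over the alphabet $\{1,\dots,k\}$. Jedynak and Khudanpur (2005) proposed to accept a model for such data only if it makes the observed counts the most likely ones. They called the set of accepted models the Maximum Likelihood Set (MLS). For counts of single symbols they described it by linear inequalities, showed that it contains the empirical distribution, and used it to smooth unigram language models.

Most language models, however, are Markov chains, and their data are counts of $r$-grams. We ask whether the principle can be applied to these counts at all. Given a text, is there a Markov chain under which its $r$-gram counts are the most likely ones?

For random texts the answer is yes up to a certain order, and no over a range of orders beyond it. For uniform letters the transition is at
$$r=\log_k n-\log_k\log_k n-\log_k\log\log n+\log_k\frac{2k}{k-1}+o(1). \tag{1}$$
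This is our main result, Proposition 6. The transition comes before any $r$-gram goes unseen, so the principle fails before the data become sparse. We have not found the question in the literature.

### 1.1 Context-by-Context Estimates

Karakos and Khudanpur (2006) extended the MLS to conditional distributions and applied it to bigram and trigram models. If each context is treated as a separate sample of fixed size, the resulting set is never empty. In a text, though, the number of visits to a context is itself random. We compare the counts of whole texts, and this is what allows the set to be empty.

### 1.2 Markov Types

The number of texts with given counts is known exactly (van Aardenne-Ehrenfest and de Bruijn, 1951; Whittle, 1955). Jacquet and Szpankowski (2004) analyzed it asymptotically for a fixed order, and Tesler (2017) enumerated the texts in which all $r$-grams have the same count. Our problem requires comparing all count vectors at once while the dimension grows almost linearly in $n$.

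Csiszár and Shields (2000) studied orders growing with $n$ and showed that a Bayesian order estimator is inconsistent for uniform letters. Their failure also comes from a trade between fit and the number of contexts used, but it concerns a different quantity.

### 1.3 Modes and Log-Concavity

For a sum of independent Bernoulli variables, an integer mean is a mode (Darroch, 1964). In several dimensions, the statement that every outcome is the mode for some parameter is a form of log-concavity. Barvinok (2007) proved approximate log-concavity for counts of integer flows, and Leake and Mohammadi Yekta (2026) proved exact log-concavity along lines. Here each flow is weighted by the number of texts that realize it. We determine when log-concavity fails for these weights at typical counts.

## 2 The Maximum Likelihood Set for $r$-gram Counts

Fix $k\ge2$ and put $c_k=(k-1)/(2k)$. Logarithms are natural, $H$ is the entropy, and $D(\cdot,\cdot)$ is the Kullback-Leibler distance. As is usual for Markov types, we remove end effects by reading the text circularly.

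Let $r\ge2$. A *context* is a word of length $r-1$. An $r$-gram $e$ is an edge of the de Bruijn graph, from its prefix context $e^-$ to its suffix context $e^+$. Write $N_e$ for its count. The counts are *balanced*:
$$N_i:=\sum_{e^-=i}N_e=\sum_{e^+=i}N_e .$$
The $k$ entries with $e^-=i$ form *row* $i$. Let $\mathcal T_n$ be the set of count vectors of texts of length $n$. These are the balanced nonnegative integer vectors with total $n$ and connected support. Let $W(N)$ be the number of texts with counts $N$.

A *model* $P$ assigns a probability distribution to each row. Put
$$f(P,N)=W(N)\prod_eP_e^{N_e}.$$
Up to a factor independent of $N$, this is the probability of the counts $N$ when the chain starts from a uniform context and is conditioned to return to it at time $n$. The MLS is
$$\mathcal M(N)=\{P:\ f(P,N)>0\ \text{ and }\ f(P,N)\ge f(P,N')\ \ \forall N'\in\mathcal T_n\}.$$

### 2.1 Characterization of Nonemptiness

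Let $\hat P_e=N_e/N_{e^-}$ be the empirical model. The formula of van Aardenne-Ehrenfest and de Bruijn (1951) can be written
$$W(N)=Z(\hat P)\prod_{i}\frac{N_i!}{\prod_{e^-=i}N_e!},\qquad Z(\hat P)=\sum_T\prod_{e\in T}\hat P_e. \tag{2}$$
Here $T$ ranges over the spanning trees of the visited contexts, directed toward an arbitrary root.

**Proposition 1.** *The set $\mathcal M(N)$ is empty if and only if there is a random $N'\in\mathcal T_n$ with*
$$E[N']=N\quad\text{and}\quad E[\log W(N')]>\log W(N). \tag{3}$$
*Otherwise there is a linear form $\ell$ with*
$$\log W(N')\le\log W(N)+\ell(N'-N)\qquad\forall N'\in\mathcal T_n, \tag{4}$$
*and every such $\ell$ yields a model in $\mathcal M(N)$ with all $P_e>0$.*

All proofs are in the Appendix.

### 2.2 Motivating Examples

Take $k=r=2$ and the text $111111222222$. Its counts $(N_{11},N_{12},N_{21},N_{22})$ are
$$(5,1,1,5)=\tfrac14(12,0,0,0)+\tfrac14(0,0,0,12)+\tfrac12(4,2,2,4).$$
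The values of $W$ are $12$ on the left and $1,1,150$ on the right. Since $\sqrt{150}>12$, the MLS is empty.

At the other extreme, suppose no context is repeated. The deterministic chain that reproduces the text, and leads all other contexts into it, belongs to the MLS. For uniform letters, a union bound shows that this happens with probability tending to one once $r\ge(2+\varepsilon)\log_kn$. Emptiness is thus not monotone in $r$.

### 2.3 Properties of the Maximum Likelihood Set

Suppose all $N_e$ are positive. Let $N'$ be a balanced nonnegative real vector with total $n$ and empirical model $P'$. Put $\theta_i=N'_i/N_i$, $h(x)=x\log x-x+1$, and
$$\mathcal K(N')=\sum_iN_i\,h(\theta_i),\qquad \mathcal D(N')=\sum_iN'_i\,D(P'_i,\hat P_i).$$
The first quantity measures the change in the context counts. The second is the large-deviation cost of $N'$ under $\hat P$ (Donsker and Varadhan, 1975). We call $\kappa\ge1$ a *log-Sobolev constant* for $N$ if $\mathcal K(N')\le\kappa\,\mathcal D(N')$ for all such $N'$.

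**Proposition 2.** *For $\varepsilon,\sigma>0$ there is $\mu_0=\mu_0(k,\varepsilon,\sigma)$ with the following property. Suppose that $N_e\ge\mu\ge\mu_0$ and $\hat P_e\ge\sigma$ for all $r$-grams $e$, and that $N$ has a log-Sobolev constant $\kappa$ with*
$$\mu\ge(1+\varepsilon)\,c_k\,\kappa\log\mu .$$
*Then $\mathcal M(N)$ is nonempty.*

The proof constructs a model. Apart from a term due to $Z$ and a normalization, it is to first order the add-$\frac12$ rule, in the spirit of the correction of Firth (1993).

The obstruction involves only the counts around one word. A word is *unbordered* if no proper nonempty prefix is also a suffix. For a word $u$ of length $r-L$, let $\mathcal E(u)$ be the list of the $(L+1)k^L$ $r$-grams $x'uy'$ with $|x'|+|y'|=L$. The list may contain repetitions.

**Proposition 3.** *For $0<\varepsilon<1$ there are $\gamma>0$ and $t_0$, depending only on $k$ and $\varepsilon$, with the following property. Let $t\ge t_0$, and let $u$ be an unbordered word of length $r-L$. Suppose that*

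1. *$t\le(1-\varepsilon)c_kL\log t$ and $4tL\le k^{r-L}$;*
2. *$|N_e-t|\le\gamma t$ for all $e\in\mathcal E(u)$;*
3. *$\sum_{e\in\mathcal E(u)}(N_e-t)^2\le\gamma\,Lk^L\,t\log t$.*

*Then $\mathcal M(N)$ is empty.*

The same constant appears in both propositions for a simple reason. A visited context spreads the probability over about $t^{(k-1)/2}$ values of its row, so a competitor gains $\frac{k-1}2\log t$ for each context that it abandons. Now forbid some combinations of the letters just before and just after $u$. The cost is paid once per occurrence of $u$, but contexts are abandoned at about $L$ successive positions. Gain and cost balance when $t=c_kL\log t$.

If the context counts are held fixed, the obstruction disappears.

**Proposition 4.** *If $N,N'\in\mathcal T_n$ and $N'_i=N_i$ for every context $i$, then $f(\hat P,N')\le f(\hat P,N)$.*

## 3 Random Texts

Let the letters be independent, with a fixed distribution $p$ whose entries are positive. Let $r=r(n)\ge2$ and fix $0<\varepsilon<1$. "With high probability" means with probability tending to one as $n\to\infty$.

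**Proposition 5.** *There is $\eta=\eta(p)>0$ such that, with high probability, $\mathcal M(N)$ is*

- *(a) nonempty if $np_{\min}^r\ge(1+\varepsilon)c_k\,r\log r$;*
- *(b) empty if $np_{\min}^r$ is bounded and $np_{\max}^r\ge n^{-\eta}$.*

The first transition is therefore at $r=\log n/\log(1/p_{\min})+O(\log\log n)$. For uniform letters it is sharp.

**Proposition 6.** *Let $p$ be uniform and $t=n/k^r$. There is $\eta=\eta(k)>0$ such that, with high probability, $\mathcal M(N)$ is*

- *(a) nonempty if $t\ge(1+\varepsilon)c_k\,r\log r$;*
- *(b) empty if $n^{-\eta}\le t\le(1-\varepsilon)c_k\,r\log r$.*

Solving for $r$ gives (1). The proof also shows that all counts are $(1+o(1))t$ with high probability as soon as $t/r\to\infty$. Thus there is a growing number of orders at which the counts are large and nearly equal, and yet no model makes them the most likely. Making them exactly equal does not help.

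**Proposition 7.** *Let $N_e=t$ for all $e$, and let $r$ be sufficiently large in terms of $k$ and $\varepsilon$. Then $\mathcal M(N)$ is nonempty if $t\ge(1+\varepsilon)c_kr\log r$, and empty if $t_0(k,\varepsilon)\le t\le(1-\varepsilon)c_kr\log r$.*

In the second range the uniform model, in particular, is not in the MLS. So among circular texts of length $tk^r$, those in which every $r$-gram occurs $t$ times do not form a largest class of texts with equal counts.

## 4 Conclusion

The requirement that the observed counts be the most likely ones can always be met for single symbols. For $r$-grams it can be met when the counts are large compared with a log-Sobolev constant of the text. For uniformly random texts it first fails at the threshold (1). Conditioning on the context counts restores it for every text.

Two questions remain open. For uniform letters we have not decided the orders between $(1+\eta)\log_kn$ and $2\log_kn$, where the MLS must reappear. For nonuniform letters we have not shown that the first transition is sharp.

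## A Appendix

We use Pinsker's inequality $\|q-q'\|_1^2\le2D(q,q')$ throughout. For $z\in\mathbb N^k$, write $|z|=\sum_jz_j$ and $S(x)=\log\Gamma(x+1)-x\log x+x$, with $S(0)=0$. Then
$$\log\frac{|z|!}{\prod_jz_j!}=|z|\,H(z/|z|)+\varphi(z),\qquad \varphi(z)=S(|z|)-\sum_jS(z_j). \tag{5}$$
We have $\varphi(z)\le0$, since $e^{\varphi(z)}$ is a multinomial probability. For $x\ge1$, Stirling's formula gives $S(x)=\frac12\log x+O(1)$, $S'(x)=O(1/x)$ and $S''(x)=O(1/x^2)$.

**Proof of Proposition 1.** Suppose that (3) holds and $P\in\mathcal M(N)$. Then $P$ is positive on the support of $N$, and $N'$ vanishes off this support. Hence $E\log f(P,N')>\log f(P,N)$, a contradiction.

If (3) never holds, $\log W$ agrees at $N$ with its concave envelope. The envelope is polyhedral, so it has a supergradient $\ell$ at $N$, which is (4). Let $\rho$ and $\psi>0$ be the Perron eigenvalue and right eigenvector of the matrix with edge weights $e^{-\ell_e}$. Then
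$$P_e=e^{-\ell_e}\,\frac{\psi(e^+)}{\rho\,\psi(e^-)}$$
is a model. By balance, $\prod_eP_e^{N'_e}=\rho^{-n}e^{-\ell(N')}$, so $P\in\mathcal M(N)$. □

Proposition 2 needs one lemma for the rows and one for the trees.

**Lemma 1.** *Fix $\zeta,\sigma\in(0,1)$. Let $b\in\mathbb N^k$ have $b_j\ge\sigma|b|$ for all $j$, with $|b|$ sufficiently large. For $z\in\mathbb N^k$ put $x=|z|/|b|$ and $d=|z|D(z/|z|,b/|b|)$, with $d=0$ if $z=0$. Then*
$$R:=\varphi(z)-\varphi(b)-\nabla\varphi(b)\cdot(z-b)\le(1+\zeta)\tfrac{k-1}2\,h(x)\log|b|+\zeta d .$$

*Proof.* Constants may depend on $k,\zeta,\sigma$. Any bound $R=O(h(x)+d/|b|)$ suffices when $|b|$ is large. Put $y=\|z-b\|_1/|b|$. Pinsker's inequality gives
$$y\le|x-1|+\sqrt{2xd/|b|}. \tag{6}$$
If $y\le\sigma/2$, Taylor's formula and (6) give $R=O(y^2)=O(h(x)+d/|b|)$.

Suppose $y>\sigma/2$. Then (6) implies $1+x=O(h(x)+d/|b|)$. Also
$$R\le\varphi(z)+\tfrac{k-1}2\log|b|+O(1+x).$$
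Choose $x_0\in(0,1)$ with $h(x_0)\ge1/(1+\zeta/2)$. There are three cases.

- If $x\le x_0$, the claim follows from $\varphi(z)\le0$.
- If $x>x_0$ and all $z_j\ge\sigma|z|/2$, then $\varphi(z)\le-\frac{k-1}2\log|b|+O(1)$. So $R\le O(1+x)$.
- If $x>x_0$ and some $z_j<\sigma|z|/2$, then $d$ is at least a constant times $x|b|$. So $R\le\zeta d$. □

**Lemma 2.** *Suppose $N_e\ge\mu$ and $\hat P_e\ge\sigma$ for all $e$, and let $\kappa$ be a log-Sobolev constant. There is a linear form $\Lambda$, with $\Lambda(N)=0$, such that*
$$\log Z(P')-\log Z(\hat P)\le\Lambda(N')+O\big(\kappa\mathcal D(N')/\mu\big)\qquad\forall N'\in\mathcal T_n .$$
*The implied constant depends only on $\sigma$.*

*Proof.* Regard models as matrices indexed by contexts. Put $\pi_i=N_i/n$ and $G=(\mathrm{Id}-\hat P+\mathbf 1\pi^{\top})^{-1}$. Give functions on contexts the norm of $\ell^2(\pi)$, and functions on edges the norm of $\ell^2(N/n)$.

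We first linearize the log-Sobolev inequality, a standard step (cf. Diaconis and Saloff-Coste, 1996). For a function $F$ on contexts, put $g=GF$ and $v_e=g(e^+)-(\hat Pg)(e^-)$. For small $s$, the model $P^s_e=\hat P_e(1+sv_e)$ has a stationary law $\pi^s_i=\pi_i(1+sw_i+O(s^2))$. Differentiating the stationarity equation gives $\dot\pi^\top=\pi^\top\dot PG$, so that $\langle w,F\rangle=\|v\|^2$. Apply $\mathcal K\le\kappa\mathcal D$ to the vector $n\pi^s_{e^-}P^s_e$ and let $s\to0$. This gives $\|w\|^2\le\kappa\|v\|^2$, and therefore $\|v\|\le\sqrt\kappa\,\|F\|$.

Let $\Delta$ be a matrix supported on edges, with zero row sums. Then $(\Delta GF)(i)=\sum_{e^-=i}\Delta_ev_e$. So $\Delta G$ is the map $F\mapsto v$ followed by a map of squared Hilbert-Schmidt norm $\sum_e\Delta_e^2/\hat P_e$. Hence
$$\|\Delta G\|_{HS}^2\le\kappa\sum_e\Delta_e^2/\hat P_e. \tag{7}$$

For a context visited by $N'$, put $a_i=((P'-\hat P)G)_{ii}$. For the others put $a_i=0$. Define
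$$\Lambda(N')=-\sum_i\theta_ia_i=-\sum_e\frac{N'_e-N'_{e^-}\hat P_e}{N_{e^-}}\,G(e^+,e^-).$$
This form is linear and vanishes at $N$.

Write $\xi=\kappa\mathcal D(N')/\mu$. Applied to a single row, (7) gives $a_i^2\le(2\kappa/\sigma)D(P'_i,\hat P_i)$. Let $\mathcal B=\{i:\theta_i\notin[\frac12,2]\}$. Since $\sum_ih(\theta_i)\le\xi$, we obtain
$$\sum_i\theta_ia_i^2=O(\xi),\qquad|\mathcal B|+\sum_{i\in\mathcal B}\theta_i+\sum_{i\notin\mathcal B}(\theta_i-1)^2=O(\xi). \tag{8}$$

Let $P''$ agree with $\hat P$ on the rows in $\mathcal B$ and with $P'$ elsewhere. Extend each tree in $Z(P')$ by one fixed forest that leads the unvisited contexts to visited ones. A tree uses at most one edge per row, so $Z(P')\le\sigma^{-|\mathcal B|}Z(P'')$.

By the matrix-tree theorem, $Z(P)=\det(\mathrm{Id}-P+\mathbf 1\pi^\top)$ for every model $P$ on the full set of contexts. With $\Delta=P''-\hat P$, it follows that
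$$\frac{Z(P'')}{Z(\hat P)}=\det(\mathrm{Id}-\Delta G)\le\exp\Big(-\sum_{i\notin\mathcal B}a_i+\tfrac12\|\Delta G\|_{HS}^2\Big).$$
Here we applied $|1-\lambda|^2\le\exp(-2\,\mathrm{Re}\,\lambda+|\lambda|^2)$ to the eigenvalues, and then Schur's inequality $\sum|\lambda|^2\le\|\Delta G\|_{HS}^2$. This last norm is $O(\xi)$ by (7). Finally,
$$-\sum_{i\notin\mathcal B}a_i-\Lambda(N')=\sum_{i\notin\mathcal B}(\theta_i-1)a_i+\sum_{i\in\mathcal B}\theta_ia_i=O(\xi)$$
by (8) and the Cauchy-Schwarz inequality. □

**Proof of Proposition 2.** By (2) and (5),
$$\log W(N')=-\sum_eN'_e\log\hat P_e-\mathcal D(N')+\sum_i\varphi(\text{row }i\text{ of }N')+\log Z(P').$$
Since $N_i\ge k\mu$,
$$\tfrac{k-1}2\sum_ih(\theta_i)\log N_i\le c_k\frac{\log(k\mu)}\mu\,\mathcal K(N').$$
Lemmas 1 and 2 therefore give a linear form $\ell$ such that
$$\log W(N')-\log W(N)-\ell(N'-N)\le-\mathcal D(N')\Big[1-\zeta-(1+\zeta)\frac{c_k\kappa\log(k\mu)}\mu-O\Big(\frac\kappa\mu\Big)\Big].$$
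The bracket is positive if $\zeta$ is small and $\mu_0$ is large. So (4) holds. □

**Proof of Proposition 3.** We construct a random vector satisfying (3). Choose $s$ so that $J=k^s$ satisfies
$$J\ge4,\qquad\frac{1-\varepsilon}{J-1}\le\frac{1-\varepsilon/2}J .$$
We will choose a small $\lambda\le\min(\varepsilon/4,1/8)$, then a small $\gamma\le1/4$, then $t_0\ge1/\gamma$. Unless marked otherwise, implied constants depend only on $k$ and $\varepsilon$. The notation $o(1)$ refers to $t\to\infty$, which forces $L\to\infty$ by condition 1.

*Step 1: a layered graph.* Regard the words $x'uy'$ in $\mathcal E(u)$, with the position of $u$ marked, as edges. Put such an edge in layer $|y'|$. Consecutive layers meet at the marked contexts $x'uy'$ with $|x'|+|y'|=L-1$, which we call vertices. There are $V=Lk^{L-1}$ vertices, each with $k$ outgoing edges. Put
$$U=\tfrac{k-1}2V\log t=c_kLk^L\log t .$$
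Then $V=o(U)$, and $tk^L\le(1-\varepsilon)U$ by condition 1.

A pair $(x,y)$ of words of length $L$ defines a path, through the successive $r$-grams of $xuy$. Each occurrence of $u$ in the text has such a pair of flanks. The sum of the corresponding paths is the flow $N$.

Call an occurrence *good* if neither flank contains $u$. As $u$ is unbordered, $xuy$ then contains $u$ only once. By conditions 1 and 2, at most $4tLk^{L-|u|}\le k^L$ occurrences are bad. Split the flow accordingly as $N=N^g+N^b$. The number of good occurrences is $m=(1+O(\gamma))tk^L$.

*Step 2: pairing the flanks differently.* Let $\alpha$ and $\beta$ be the empirical laws of the left and right flanks of the good occurrences. Their entries are at most $(1+O(\gamma))k^{-L}$. Let $a$ denote the last $s$ letters of $x$, and $b$ the first $s$ letters of $y$. The laws of $a$ and $b$ then have entries $(1+O(\gamma))/J$.

These two laws have a coupling $\rho$ that vanishes on the diagonal and equals $(1+O(\gamma))/(J(J-1))$ off it. Indeed, the complete bipartite graph on $J+J$ vertices stays connected when a perfect matching is removed. So the linear map from matrices with zero diagonal to pairs of margins with equal totals is onto. Put
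$$\nu(x,y)=\rho(a,b)\,\alpha(x|a)\,\beta(y|b)\le(1+O(\gamma))\frac J{J-1}\,k^{-2L}. \tag{9}$$

Let $F$ be the flow of the paths weighted by $m\nu$. It agrees with $N^g$ on layers $0$ and $L$, and $F\le2t$ by (9). Define
$$A=N^b+\tfrac2tN^g+(1-\tfrac2t)F,\qquad B=N+\lambda(N-A).$$
Then $|A-N|\le2t$, and so
$$1\le A\le4t,\qquad t/2\le B\le2t,\qquad N=\frac{\lambda A+B}{1+\lambda}.$$

*Step 3: rounding.* A flow whose first and last layers are integral is an average of integer flows obtained by rounding each edge up or down. This follows from total unimodularity (Schrijver, 1986, Chapter 19). Let $X$ be such a random rounding of $A$ with probability $\lambda/(1+\lambda)$, and of $B$ otherwise. Then $X\ge1$ and $E[X]=N$.

The difference $X-N$ vanishes on layers $0$ and $L$, and has total zero on each layer. It is supported on $r$-grams that contain $u$ only once, and these are distinct edges of the de Bruijn graph. Adding it to the counts therefore gives $N'\in\mathcal T_n$, with the same support as $N$ and with $E[N']=N$. The changed rows of $N'$ correspond bijectively to the changed vertices.

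For a flow $Y$, write $Y_v$ for its row at the vertex $v$. Put
$$I(z)=|z|\big(\log k-H(z/|z|)\big),\qquad I(Y)=\sum_vI(Y_v).$$
The function $I$ is convex and homogeneous, hence subadditive, and $0\le I(z)\le|z|\log k$.

A tree uses at most one edge per row, so
$$Z(P')/Z(\hat P)\ge\prod_v\big(\min X_v/|X_v|\big).$$
For a row $z$ of positive integers,
$$\varphi(z)\ge-\tfrac{k-1}2\log|z|-O(1),\qquad\log(|z|/\min z)\le\lambda I(z)+O_\lambda(1).$$
The second bound is clear if $\min z\ge|z|/(2k)$. Otherwise $I(z)$ is at least a constant times $|z|$, and it follows again.

Also $\varphi(N_v)=-\frac{k-1}2\log t+O(1)$ and $\sum_v|X_v|=\sum_v|N_v|$. Hence (2) and (5) give
$$\log W(N')-\log W(N)\ge\Phi(X)-O_\lambda(V),$$
where
$$\Phi(Y)=\tfrac{k-1}2\sum_v\log\frac t{|Y_v|}-(1+\lambda)I(Y).$$
Rounding does not decrease the mean of the first term, by Jensen's inequality. It increases the mean of $I$ by $O(V)$, because the Hessian of $I(z)$ is at most $\mathrm{diag}(1/z_j)$ and all entries are at least $1$. It thus suffices to show that $\lambda\Phi(A)+\Phi(B)$ is at least a fixed positive multiple of $U$.

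*Step 4: the gain at $A$.* Under $\nu$, the entropy of a letter of $y$ given the preceding vertex is at least its entropy given all earlier letters. By the chain rule and (9),
$$I(F)\le m\big(L\log k-H(y|x)\big)\le m\big(2L\log k-H(x,y)\big)\le m\Big(\frac1{J-1}+O(\gamma)\Big).$$
The flow $N^b+\frac2tN^g$ has total mass $O(V)$. By subadditivity,
$$I(A)\le\Big(\frac{1-\varepsilon/2}J+O(\gamma)+o(1)\Big)U. \tag{10}$$

There are $(L-2s)k^{L-1}/J$ vertices that display both $a$ and $b$ in full, with $a=b$. The flow $F$ vanishes there. Summed over these vertices, $\sum\log|A_v|\le\sum|A_v|=O(V)$. At the other vertices, $|A_v|\le4kt$. The first term of $\Phi(A)$ is therefore at least $(1/J-o(1))U$, and
$$\Phi(A)\ge\Big(\frac\varepsilon{4J}-O(\gamma)-o(1)\Big)U .$$

*Step 5: the loss at $B$.* The first term of $\Phi(B)$ is at least $-O(V)$. Let $\Pi$ subtract from a row its mean. The chi-square bound on relative entropy gives $I(B_v)\le(2/t)\|\Pi B_v\|_2^2$. Pinsker's inequality gives $\|\Pi A_v\|_2^2\le8kt\,I(A_v)$. Since $B=(1+\lambda)N-\lambda A$, condition 3 and (10) yield
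$$I(B)\le O(1/t)\sum_{e\in\mathcal E(u)}(N_e-t)^2+O(\lambda^2)I(A)=O(\gamma+\lambda^2)\,U .$$
Altogether,
$$\lambda\Phi(A)+\Phi(B)\ge\Big(\frac{\lambda\varepsilon}{4J}-O(\lambda^2)-O(\gamma)-o(1)\Big)U .$$
Choosing $\lambda$, $\gamma$ and $t_0$ in this order proves (3). □

**Proof of Proposition 4.** Use the conventions $0^0=1$ and $1/(-1)!=0$. By (2), $f(\hat P,N')$ is a combination, with nonnegative coefficients independent of $N'$, of the products
$$\prod_e\frac{N_e^{N'_e}}{(N'_e-\mathbf 1(e\in T))!},$$
one for each tree $T$. Both $N_e^x/x!$ and $N_e^x/(x-1)!$ attain their maximum over integers $x\ge0$ at $x=N_e$. Every product is therefore largest at $N'=N$. □

For random texts we need two more lemmas. For a word $w$, let $N_w$ be its count and $p(w)$ the product of its letter probabilities. Constants now depend on $p$.

**Lemma 3.** *Suppose $|N_w-np(w)|\le\delta_jnp(w)$ for all words $w$ of each length $j=2,\dots,r$. If $\delta=\sum_j\delta_j$ is small enough, then $e^{O(\delta)}r$ is a log-Sobolev constant for $N$.*

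*Proof.* Put $Q=N'/n$ and $R=N/n$. By balance, each has a well-defined marginal on $j$ consecutive letters, $Q_j$ or $R_j$. Let
$$d_j=D(Q_j,R_j)-D(Q_{j-1},R_{j-1}).$$
Then $\mathcal K=n(d_1+\dots+d_{r-1})$ and $\mathcal D=nd_r$. It suffices to prove $d_{j-1}\le d_j+O(\delta_j)d_{j-1}$.

Write a word of length $j$ as $awb$, where $a$ and $b$ are letters. Take expectations over $w$ under $Q$. The chain rule, applied at either end, gives
$$d_{j-1}=E\,D\big(Q(a|w),R(a|w)\big)=E\,D\big(Q(b|w),R(b|w)\big).$$
Let $\alpha_w$ and $\beta_w$ be the $\ell^1$ distances between these two pairs of laws. Then $E[\alpha_w\beta_w]\le2d_{j-1}$ by Pinsker's inequality.

Put $\nu_w(b)=\sum_aQ(a|w)R(b|aw)$. By convexity, $E\,D(Q(b|w),\nu_w)\le d_j$. Since $R(b|aw)=p_b(1+O(\delta_j))$, we have $\nu_w(b)/R(b|w)-1=O(\delta_j\alpha_w)$. Now $\log x\le x-1$ gives
$$D\big(Q(b|w),R(b|w)\big)-D\big(Q(b|w),\nu_w\big)\le\sum_b\big(Q(b|w)-R(b|w)\big)\Big(\frac{\nu_w(b)}{R(b|w)}-1\Big).$$
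The right side is $O(\delta_j\alpha_w\beta_w)$. Taking expectations completes the proof. □

**Lemma 4.** *There are $C,c>0$ such that, if $|w|\le n/3$ and $m=np(w)\ge1$, then $\mathrm{Var}\,N_w\le Cm$ and*
$$\Pr(|N_w-m|>\delta m)\le Ce^{-c\delta^2m}\qquad(0<\delta\le1).$$

*Proof.* Split the starting positions into two arcs of nearly equal size. It suffices to treat one arc, with $n'$ starting positions, along which the letters read are independent. Let $j=|w|$. Let $Y_l$ count the starts in the arc at which the prefix of $w$ of length $l$ occurs, and let $q_l$ be the probability of this prefix.

Reveal the letters in order, and consider the Doob martingale of $Y_j$. A new letter affects a possible occurrence that began $l$ positions earlier only if its first $l$ letters match. It then changes the conditional probability of that occurrence by $O(q_j/q_l)$. These ratios form a sequence that is dominated geometrically by its largest term. So the increments are bounded, and the predictable variation is
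$$O\Big(\sum_{l<j}Y_l\,(q_j/q_l)^2\Big).$$
Its mean is $O(m)$, which proves the variance bound. It is also $O(m)$ on the event that $Y_l\le2n'q_l$ for all $l<j$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ deviates by at least $y$, while its predictable variation is at most $v$, with probability at most $2\exp(-y^2/(2v+2by))$. This gives the tail bound on the event above. Apply the same bound, with $\delta=1$, to the shortest prefix for which $Y_l>2n'q_l$. The event then fails with probability at most $\sum_{l<j}2e^{-cn'q_l}$. This is $O(e^{-c'm})$ for some $c'>0$, because $q_l\ge q_jp_{\max}^{l-j}$. □

**Proof of Proposition 5.** (a) Put $\bar\mu=np_{\min}^r$. The hypothesis implies $\bar\mu/r\to\infty$. Take
$$\delta_j=(r/\bar\mu)^{1/4}\,p_{\min}^{(r-j)/2}.$$
By Lemma 4, the hypothesis of Lemma 3 fails with probability $O(k^re^{-c\sqrt{r\bar\mu}})=o(1)$. Moreover $\sum_j\delta_j=o(1)$. With high probability we may thus take $\kappa=(1+o(1))r$, $\mu=(1-o(1))\bar\mu$ and $\sigma=p_{\min}/2$. Then $\mu/\log\mu\ge(1+\varepsilon/2)c_k\kappa$ for large $n$, and Proposition 2 applies.

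(b) Here $r$ is of order $\log n$. Take $\varepsilon=\frac12$ in Proposition 3, and fix an integer $t=L\ge t_0$ with $c_k\log t\ge2$. Put $M=tk^L$. Fix a list $z_1,\dots,z_M$ that contains each word of length $L$ exactly $t$ times.

Suppose an unbordered word $u$ of length $l=r-L$ occurs exactly $M$ times, with flanks $(z_1,z_1),\dots,(z_M,z_M)$. Then every count in $\mathcal E(u)$ equals $t$, and Proposition 3 applies for large $r$. We show that such a word exists with high probability.

*Choice of candidates.* Label the letters so that $p_1=p_{\min}$ and $p_2=p_{\max}$. Put
$$\beta=\tfrac12(p_1/p_2)^M,\qquad m_j=np_1^{l-j}p_2^j .$$
Let $j$ be the least integer in $[M+3,(1-\beta)l]$ with $m_j\ge1$. If there is none, let $j=\lfloor(1-\beta)l\rfloor$. In both cases $m_j=O(1)$. We claim that
$$\binom lj\,m_j^M\big/r^{M+2}\to\infty. \tag{11}$$
In the first case, $\binom lj\ge\binom l{M+3}$. In the second, the numerator is at least a constant times $2^{\beta l}n^{-\eta M}$. This suffices if $\eta<\beta\log2/(M\log(1/p_1))$.

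Consider the words in $\{1,2\}^l$ with exactly $j$ letters $2$. At most $l\binom lj^{1/2}$ of them are proper powers. Each of the others has an unbordered rotation, its Lyndon word (Lothaire, 1983, Chapter 5). So at least $\binom lj/(2l)$ are unbordered.

Say that two words clash if they can occur at starting positions at most $\log_2r$ apart. A word clashes with at most $4r$ others. Greedy selection gives a family $\mathcal U$ of at least $\binom lj/(10r^2)$ unbordered words, no two of which clash. By (11), $|\mathcal U|(m_j/r)^M\to\infty$.

*Second moment.* Mark $n_0=\lfloor n/(3r)\rfloor$ blocks of length $r+L$ in the text, separated by gaps of length at least $r$. Let $A_u$ be the event that some $M$ blocks read $z_1uz_1,\dots,z_Muz_M$ in order, and that $u$ occurs nowhere else.

Condition on specified blocks having these contents, for one word $u$ or for two words $u,u'$ in $\mathcal U$. A further occurrence that meets such a block must start at a distance $d>\log_2r$ from the copy inside it. It then involves at least $\min(d,l)-L$ unexposed letters. The total probability of such occurrences is $o(1)$.

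For the remaining $n-O(r)$ positions we use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose each event of a finite family is independent of all the events outside its neighborhood. Then the probability that none occurs differs from $e^{-\text{mean}}$ by at most $b_1+b_2$. Here $b_1$ sums the products of probabilities over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs. Take overlapping occurrences as neighbors. Then
$$b_1=O(r/n),\qquad b_2=O\Big(\sum_{d>\log_2r}p_{\max}^d\Big)=o(1).$$
So the conditional probability of no further occurrence is $e^{-m_j}+o(1)$ for one word, and $e^{-2m_j}+o(1)$ for two.

Different choices of blocks give disjoint events. Hence, uniformly over distinct $u,u'\in\mathcal U$,
$$\Pr(A_u)=(1+o(1))\binom{n_0}M\Big(\frac{m_j}n\Big)^Me^{-m_j}\prod_ip(z_i)^2,$$
$$\Pr(A_u\cap A_{u'})\le(1+o(1))\Pr(A_u)\Pr(A_{u'}).$$
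The sum $\sum_u\Pr(A_u)$ has order $|\mathcal U|(m_j/r)^M$ and tends to infinity. By Chebyshev's inequality, some $A_u$ occurs with high probability. □

**Proof of Proposition 6.** Part (a) is Proposition 5(a). For (b), pass to subsequences. If $t$ is bounded, use Proposition 5(b). Suppose then that $t\to\infty$, so that $r\to\infty$. Put
$$L=\Big\lceil\frac t{(1-\varepsilon/2)c_k\log t}\Big\rceil,\qquad u=1\cdots12,\quad|u|=r-L .$$
The function $t/\log t$ is increasing, so $t/\log t\le(1-\varepsilon)c_kr$ for large $n$. Hence $L\le(1-\varepsilon/3)r$. Condition 1 of Proposition 3 therefore holds with $\varepsilon/2$ in place of $\varepsilon$.

By Lemma 4, condition 2 fails with probability $O(Lk^Le^{-c\gamma^2t})$. This tends to zero because $L=O(t/\log t)$. By the variance bound and Markov's inequality, condition 3 fails with probability $O(1/\log t)$. □

**Proof of Proposition 7.** Lemma 3, with uniform $p$ and $\delta=0$, gives $\kappa=r$. Proposition 2 then proves the first claim. For the second, apply Proposition 3 with $\varepsilon/2$ in place of $\varepsilon$, $L=\lceil(1-\varepsilon/2)r\rceil$ and $u=1\cdots12$. Conditions 2 and 3 are trivial. Condition 1 holds for large $r$, since $t/\log t\le(1-\varepsilon)c_kr\le(1-\varepsilon/2)c_kL$. □
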